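# The Sharpness of Filtering Variational Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence lower bound (ELBO) equals the marginal log-likelihood at its optimal proposal. The filtering variational objective (FIVO) generally does not, because a particle filter resamples before it has seen the later observations. We determine how much is lost. Over all models with continuous latent variables and $T\ge3$ steps, the largest gap left by the best $N$-particle proposal is of order $T\log\log\log N$. The constants are universal, and no mixing, moment or dimension assumption is made. For a class that includes high-dimensional linear Gaussian models, we also find an asymptotically optimal proposal in closed form. It loses $1-1/N$ nats per resampling step, whereas the exact posterior loses $\log N$.

## 1 Introduction

A variational bound is a sound surrogate for maximum likelihood when optimizing its proposal closes the bound. The ELBO and the importance weighted bound [4] have this property, called sharpness. FIVO [1, 2, 3], the expected logarithm of a particle filter's likelihood estimate, usually scales better with sequence length, but it gives up sharpness.

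Maddison et al. [1] asked whether FIVO reaches the marginal log-likelihood at its optimal proposal. They proved that it does under a strong independence condition, and left the general optimum open. Le et al. [3] showed that the bound is exact only if the filter's intermediate targets are marginals of the final posterior. Neither result says how large the gap is when that condition fails.

We answer this question up to a universal constant factor. With the exact posterior as proposal, the filter can lose $\log N$ nats per step. We show that in every model some proposal loses only $O(\log\log\log N)$ per step, for sequences of any length. We also exhibit models in which every proposal loses that much. A proposal alone can therefore undo almost all the damage of greedy resampling, although no bound independent of $N$ is possible.

Section 2 defines the gap, and Section 3 introduces the quantities used to study it. Section 4 presents the results. We then discuss related work. The longer proofs are in the Appendix.

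## 2 Background

Fix observations $x_{1:T}$ and a model
$$p(x_{1:T},z_{1:T})=\prod_{t=1}^T p_t(x_t,z_t\mid x_{1:t-1},z_{1:t-1}).$$
Each $z_t$ lies in a Euclidean space, the conditionals are positive Lebesgue densities in $z_t$, and $p(x_{1:T})<\infty$. A proposal is a sequence of positive densities $q_t(z_t\mid z_{1:t-1})$. It may depend on $p$, on $N$ and on all of $x_{1:T}$.

The filter starts with $N\ge2$ particles of weight $1/N$. At step $t$ it extends each particle independently from $q_t$ and multiplies its weight by $p_t/q_t$. It then resamples multinomially and gives each new particle the average weight. The final total weight is the estimate $\hat p_N(x_{1:T})$, and FIVO is $\mathbb E\log\hat p_N(x_{1:T})$.

**Definition 1.** *Sharpness Gap.* Let
$$\Delta_N(p,q)=\log p(x_{1:T})-\mathbb E\log\hat p_N(x_{1:T}),\qquad \Delta_N^*(p)=\inf_q\Delta_N(p,q).$$
Let $\Gamma(T,N)$ be the supremum of $\Delta_N^*(p)$ over all models and observations of length $T$.

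## 3 Heights and Masses

Let $\pi$ be the posterior and $\pi_t(z_t\mid z_{1:t-1})$ its conditionals. The *height* of a partial path is
$$y_t(z_{1:t})=-\log p(x_{t+1:T}\mid x_{1:t},z_{1:t}),$$
so $y_0=-\log p(x_{1:T})$ and $y_T=0$. The incremental weight is $h_te^{y_t-y_{t-1}}$, where $h_t=\pi_t/q_t$.

The *mass* of a particle at time $t$ is its weight times $e^{-y_t}/p(x_{1:T})$. A proposal step multiplies mass by $h_t$. The total mass starts at $1$ and ends at $\hat p_N(x_{1:T})/p(x_{1:T})$. Resampling selects in proportion to mass times $e^{y_t}$, so it can discard nearly all the mass.

It is useful to allow auxiliary randomness.

**Definition 2.** *Schemes.* A scheme extends each particle by $z_t$ and a *mark* $j_t$, drawn from a kernel that depends only on that particle's history. It multiplies the weight by $h_te^{y_t-y_{t-1}}$, where $h_t>0$ is a function of the extended history and
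$$\mathbb E[h_t\varphi(z_t)\mid\text{history}]\le\int\varphi\,\pi_t\qquad\text{for all }\varphi\ge0 .$$

Every proposal is a scheme, and the gap of a scheme is defined as before.

**Proposition 1.** *Properties of Mass.* For any scheme:

(a) (Supermartingale) For any set $S$ of paths, $\sum_u\operatorname{mass}(u)\,\pi(S\mid u)$ is a supermartingale, and resampling preserves its conditional mean. The sum may run over all particles or over the descendants of a given one.

(b) (Lower Tail) If the gap is at most $g$, the total mass $M$ at any stage satisfies $\mathbb E\log M\ge-g$ and $\mathbb P(M\le e^{-x})\le(g+1)/x$ for $x>0$.

(c) (Worst Case) Every resampled copy has at least $1/N$ of the mass of its original. Hence $\Delta_N(p,\pi)\le(T-1)\log N$.

*Proof.* A particle of normalized weight $W$ has $NW$ copies on average, each with $1/(NW)$ times its mass. With Definition 2 this gives (a) and (c). Jensen's inequality and (a) give $\mathbb E\log M\ge-g$. Since $\mathbb E(\log M)_+\le1$, Markov's inequality gives the tail bound. ∎

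## 4 Sharpness of FIVO

### 4.1 Diffuse Models

Call step $t$ *$\varepsilon$-diffuse* if, for every history, $\pi_t$ gives $y_t$ probability at most $\varepsilon$ of lying in any unit interval. Call a model $\varepsilon$-diffuse if all steps $t<T$ are.

Let $F_t(z_{1:t})$ be the probability that an independent draw from $\pi_t(\cdot\mid z_{1:t-1})$ has smaller height than $z_t$, with ties broken by the first coordinate. It is uniform under $\pi_t$. Define
$$q_t^\star=\tfrac1N\,F_t^{\,1/N-1}\,\pi_t\quad(t<T),\qquad q_T^\star=\pi_T. \tag{1}$$
The highest of $N$ draws from $q_t^\star$ has law $\pi_t$.

**Theorem 1.** *The Optimal Proposal.* Fix $N,T\ge2$.

(a) As $\varepsilon\to0$, uniformly over $\varepsilon$-diffuse models, both $\Delta_N^*(p)$ and $\Delta_N(p,q^\star)$ tend to $(T-1)(1-1/N)$, while $\Delta_N(p,\pi)\to(T-1)\log N$.

(b) If $T=2$, then $\Delta_N(p,q^\star)\le1-1/N$ for every model. Thus $\Gamma(2,N)=1-1/N$.

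*Proof.* See the Appendix. ∎

For example, let $z_t\sim\mathcal N(az_{t-1},I_d)$ and $x_t\sim\mathcal N(z_t,I_d)$ with $a\ne0$. For $t<T$, the law of $y_t$ under $\pi_t$ is a shifted noncentral $\chi^2_d$ law, scaled by a positive factor independent of $d$ and of the data. The characteristic function of a noncentral $\chi^2_d$ has modulus at most $(1+4s^2)^{-d/4}$, so the model is $O(d^{-1/2})$-diffuse. With $N=128$ and $d\to\infty$, the posterior loses $4.85$ nats per resampling step and the best proposal loses $0.99$.

The proposal (1) sacrifices most of its particles. Its ELBO gap is $\mathrm{KL}(q^\star\Vert\pi)=(T-1)(N-1-\log N)$. This is consistent with the observation in [1] that proposals trained with FIVO have very poor ELBOs.

### 4.2 All Models

In general several particles survive each step and compete again later. Our main result covers this case.

**Theorem 2.** *Worst-Case Sharpness.* There are universal constants $c,C>0$ such that, for all $T\ge3$ and $N\ge2$,
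$$c\,T\log\log\log(N+16)\;\le\;\Gamma(T,N)\;\le\;C\,T\log\log\log(N+16).$$

*Proof.* See the Appendix. ∎

It follows that a joint maximizer of FIVO, over any model class and all proposals, has log-likelihood within $CT\log\log\log(N+16)$ of the maximum. The proof of the upper bound uses only $\pi$ and the heights. It therefore also holds for arbitrary positive intermediate targets, such as those given by a badly learned twist.

The three logarithms can be understood as follows. Under the posterior proposal, a particle may hold $1/N$ of the mass and be the only survivor, which costs $\log N$. A better proposal makes likely survivors rare, so that each holds more mass. To do so it must know roughly how many copies of the parent exist, and this depends on the other particles. Hedging over the $\log N$ possible scales costs $\log\log N$. Finally, by paying $O(\log R)$ a proposal can make the scale predictable except with probability $1/R$. Balancing $\log R$ against $(\log\log N)/R$ gives the third logarithm.

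## 5 Related Work

The closest results are the sufficient condition for sharpness in [1] and the necessary and sufficient condition in [3]. Lawson et al. [5] restore sharpness by changing the intermediate targets. The posterior conditionals are optimal proposals when paired with exact twists [9, 10], and Zhu and Lu [11] study particle complexity in terms of twist error. Here the targets are fixed and may be arbitrarily wrong. Under regularity conditions, the analyses in [7, 8] give errors of order $T/N$ with model-dependent constants. Our bounds are uniform over models.

Several ingredients have earlier sources. The martingale in Proposition 1 is standard [6]. The improvement $\log N-(1-1/N)$ in Theorem 1 is the familiar best-of-$N$ divergence [12]. Geometrically spaced probabilities, and a $\log\log N$ cost for an unknown number of competitors, are familiar from contention resolution [13]. Discarding most particles and upweighting the others is the idea of rejection control [14]. Lemma 2 is a purification argument in the spirit of [15], and the dichotomy in our ordinary plans resembles that of Erdős and Szekeres [16].

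## 6 Conclusions

We determined the order of FIVO's worst-case sharpness gap jointly in $T$ and $N$, its exact value for two steps, and its limit in diffuse models. Theorem 2 describes the objective and does not supply a training method. Its proposal uses the exact posterior, its constants are not optimized, and its hard models have very large likelihood ratios. Adaptive resampling, purely discrete latent variables and restricted proposal families remain open.

# Appendix

Throughout, $L=\log N$ and $\ell=\log L$. In the proof of Theorem 2 all implied constants are universal.

### A single survivor.

**Lemma 1.** Fix $N$, $g$ and $\delta>0$. There are $a,\varepsilon>0$ such that, for any scheme with gap at most $g$ and any step $t$, the following hold with probability at least $1-\delta$.

(i) After the proposal, all masses lie in $[e^{-a},e^a]$.

(ii) If the step is $\varepsilon$-diffuse, resampling returns $N$ copies of the particle of largest weight. Their total mass is between $1$ and $1+\delta$ times its mass.

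*Proof.* Given the population before the previous resampling, the $N$ new particles are i.i.d. Let $\beta$ be the conditional probability that a given one has mass below $e^{-a}$. Proposition 1(b) gives $\mathbb E\beta^N\le(g+1)/(a-L)$, so $N\mathbb E\beta\to0$ as $a\to\infty$. Some mass exceeds $e^a$ with probability at most $e^{-a}$. This proves (i).

Suppose particle $i$ has mass in $[e^{-a},e^a]$ and log-weight within $a$ of that of particle $k$. Then its height lies in an interval of length $4a$ determined by particle $k$. By Definition 2 and Markov's inequality, this has probability at most $e^a(4a+1)\varepsilon$. If it happens for no pair, one weight exceeds all others by a factor $e^a$. Choose $a$ large and then $\varepsilon$ small. ∎

### Proof of Theorem 1.

(a) Consider any proposal with gap at most a fixed $g$. Let $\Omega$ be the event that Lemma 1(ii) holds at all $t<T$, so $\mathbb P(\Omega^c)\le T\delta$. Let $M$ be the total mass after resampling $T-1$ times, and let $h_t^*$ be the factor of the heaviest particle. On $\Omega$,
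$$\prod_{t<T}\frac{h_t^*}{N}\le M\le(1+\delta)^T\prod_{t<T}\frac{h_t^*}{N}. \tag{2}$$

If the particles are identical before step $t$, the new weights are i.i.d. Let $V_t$ be the quantile level of the largest, with ties randomized. It is distributed as the maximum of $N$ uniforms, so $\mathbb E\log V_t^{N-1}=-(1-1/N)$. A particle at level $v$ is the heaviest with probability $v^{N-1}$. Hence $h_t^*/(NV_t^{N-1})$ has conditional mean at most $1$. If the particles are not identical, draw $V_t$ independently with the same law.

Put $Y=M/\prod_{t<T}V_t^{N-1}$. By (2), $\mathbb E[Y;\Omega]\le(1+\delta)^T$. Also $(\log Y)_+$ has second moment bounded in terms of $T$. Therefore
$$\mathbb E\log Y\le\mathbb E[Y-1;\Omega]+\mathbb E[(\log Y)_+;\Omega^c]=O_T(\sqrt\delta).$$
By Proposition 1(b), the gap is at least $(T-1)(1-1/N)-O_T(\sqrt\delta)$. Proposals with gap above $(T-1)L$ can be ignored, so this also bounds $\Delta_N^*(p)$ from below.

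Under $q^\star$, particle $i$ has $h_t=N(V_t^i)^{N-1}$, where the $V_t^i=F_t^{1/N}$ are independent uniforms. The last step preserves total mass. Proposition 1(c) gives $\log M\ge(N-1)\sum_{t,i}\log V_t^i$, and the right side has a finite second moment that does not depend on the model. So Lemma 1 applies. On $\Omega$ the heaviest particle has the largest $V_t^i$, and (2) gives the matching upper bound.

Under $\pi$ we have $h_t=1$, and the claim follows from (2) and Proposition 1(c).

(b) The particle with the largest $V_1^i$ has the largest height. Resampling preserves total weight and returns no greater height. The total mass afterwards is therefore at least this particle's mass, which is $(\max_iV_1^i)^{N-1}$. Taking expected logarithms gives the upper bound, and (a) shows that it is the supremum. ∎

### Proof of the lower bound in Theorem 2.

Theorem 1 gives $\Gamma(T,N)\ge(T-1)/2$, so we may assume $N$ is large.

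*The model.* Any bounded heights can be realized, up to additive constants, with a uniform posterior on $(0,1)^T$. Take a uniform prior and binary observations that equal $1$ with probability proportional to $e^{y_t-y_{t-1}}$, and observe all ones. A change of variables moves the latents to $\mathbb R$.

First let $T=3$, $R=\lfloor\ell^{1/4}\rfloor$ and $\sigma=\sqrt L/4$. Let $z_1$ encode a uniform pair $(k,f)\in\{1,\dots,R\}\times\{1,\dots,\lfloor\sqrt L\rfloor\}$, and set
$$y_1=10Lk+\sigma f,\qquad y_2=H(z_2-2f).$$
Take $a,\varepsilon$ from Lemma 1 with $g=L$ and $\delta=1/N$, and choose $H>\max(2a,1/\varepsilon)$. Suppose, for a contradiction, that some scheme has gap at most $(\log R)/20-1$.

*Rare particles must carry the mass.* At step 1 put $W=\log(\text{mass})+y_1$, and let $\Lambda$ be $N$ times the law of one particle. Choose $w$ with $\Lambda(W>w)\le5\le\Lambda(W\ge w)$. Define
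$$E_0=\{W>w+3L,\ \ 1/R\le\text{mass}\le R\}.$$
Except with probability $e^{-5}+1/R+1/N$, some particle has $W\ge w$, no mass exceeds $R$, and no particle with $W<w-3L$ is resampled. On this event, a resampled particle outside $E_0$ is of one of three kinds.

- Its mass is below $N^{-2}$. Such particles have total mass at most $1/N$.
- Its mass is in $[N^{-2},R]$ and $|W-w|\le3L$. This allows only one value of $k$, so the expected total mass is at most $1/R$.
- Its mass is below $1/R$ and $W>w+3L$. The expected total mass is at most $5/R$.

Their copies thus have total mass above $R^{-1/2}$ with probability at most $7R^{-1/2}$. By Proposition 1(b), the total mass after resampling exceeds $R^{-1/2}$ with probability at least $0.9$. Hence $\Lambda(E_0)\ge1/2$.

Fix a value of $k$ whose part $E$ of $E_0$ has $\Lambda(E)\ge1/(2R)$, and let $\lambda=\Lambda(\cdot\mid E)$. Each value of $f$ has expected total mass $O(L^{-1/2})$, so
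$$\max_i\lambda(f=i)=O(R^2/\sqrt L). \tag{3}$$

*Two of them collide.* With probability at least a constant times $R^{-2}$, exactly two particles lie in $E$ and all others have $W\le w$. Condition on this event. The two particles are then independent with law $\lambda$. With probability $1-o(1)$ they have different values of $f$, and no other particle is resampled.

Let $u$ be the one with smaller $f$, and let $d\ge1$ be the difference. The normalized weight of $u$ lies between $e^{-\sigma d}/(3R^2)$ and $R^2e^{-\sigma d}$. Give each child of $u$ the upper-tail level $V$ of $\log h_2+Hz_2$ under the kernel of $u$, randomizing ties so that $V$ is uniform. With probability $1-o(1)$, $u$ has children and the heaviest has
$$V\in C_d=\big[\,e^{\sigma d}/(NL),\ Le^{\sigma d}/N\,\big].$$

The intervals $C_d$ are disjoint, so $\sum_d\mathbb E[h_2;V\in C_d\mid u]\le1$. Average over the other particle using (3). The children of $u$ with $V\in C_d$ have expected total mass $O(R^3/\sqrt L)$. So the heaviest child of $u$ has mass at most $L^{-1/4}$ with probability $1-o(1)$.

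The children of $u$ are higher than those of the other particle by at least $H$. By Lemma 1, whose failure probability is $o(R^{-2})$, the heaviest child of $u$ is the only survivor. Unconditionally, the total mass therefore falls to at most $2L^{-1/4}$ with probability at least a constant times $R^{-2}\ge\ell^{-1/2}$. Proposition 1(b) bounds this probability by $O((\log R)/\ell)$, a contradiction.

*Long sequences.* Concatenate $\lfloor T/3\rfloor$ independent copies, and pad with trivial steps. Condition on the population before the resampling that precedes a copy. The run on that copy is a scheme, with the ancestor index as part of its first mark. Since $\log\hat p_N$ is a sum over copies, the gap is at least $\lfloor T/3\rfloor((\log R)/20-1)$. ∎

### Proof of the upper bound in Theorem 2.

By Proposition 1(c), we may assume $N$ is large. A *finite scheme* draws $(z_t,j)$ from a density $q_t(z_t,j)$ with finitely many marks and uses
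$$h_t=\rho_j\,\pi_t(z_t)/q_t(z_t,j).$$
The *shares* $\rho_j>0$ sum to at most $1$. They may depend on the history, but take finitely many values.

**Lemma 2.** If the products $h_1\cdots h_t$ of a finite scheme are bounded below by a positive constant, then $\Delta_N^*(p)$ is at most its gap.

*Proof.* Place disjoint intervals of lengths $\rho_j$ in $[0,1)$. Let $j_k(z)$ index the interval containing the fractional part of $k$ times the first coordinate of $z$. Propose from the density proportional to $q_t(z,j_k(z))/\rho_{j_k(z)}$, taken as zero where $j_k$ is undefined, and treat $j_k(z)$ as the mark. By the Riemann–Lebesgue lemma, the normalizer tends to $1$ for each history as $k\to\infty$. If it is below $1/2$, follow $\pi$ from then on.

Fix all marks, shares and ancestor indices. Where no such switch occurs, the density of the latents is their density under the scheme times two factors. One is bounded and tends to $1$ pointwise. The other is a product of terms $\mathbf 1\{j_k(z)=j\}/\rho_j$ in distinct variables, and tends to $1$ weak-$*$. Hence $\hat p_N$ converges in law. It is uniformly bounded below by Proposition 1(c), so Fatou's lemma applies to $\log\hat p_N$.

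To make a proposal $q_t$ positive, add $\epsilon\pi_t$ on $\{q_t=0\}$, renormalize, and follow $\pi$ after entering that set. The same argument applies as $\epsilon\to0$. ∎

*Separating the heights.* We replace each $p_t$ by $p_t\mathbf 1_{E_t}$, working backward in $t$. The new height $y'_t$ depends only on the sets already chosen. Take
$$E_t=\{y_t'\in c_t+10L\,\mathbb Z+[0,L/10)\}.$$
One of $100$ shifts $c_t$ retains at least $1/100$ of $\int p(x_{1:t},z_{1:t})e^{-y'_t}dz_{1:t}$. What it retains is the same integral at time $t-1$. So the restricted model has marginal likelihood at least $100^{-T}p(x_{1:T})$.

A finite scheme for the restricted model is also one for the original model, with the same weights. Its gap increases by at most $T\log100$. Since $y'_t\ge y_t$, its products $h_1\cdots h_t$ shrink by at most a factor $100^{T}$. The constants $c_t$ do not affect the evolution of masses, so we may assume
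$$y_t=10L\kappa_t+f_t,\qquad\kappa_t\in\mathbb Z,\quad0\le f_t<L/10.$$
We call $\kappa_t$ the *class*. The next lemma is proved in the remaining two sections.

**Lemma 3.** For any $D\le L^3$ consecutive steps there is a finite scheme with the following properties.

(i) Along every lineage, $h_1\cdots h_t\ge N^{-5t}$.

(ii) Suppose it starts from $N$ identical particles of total mass $1$. On an event of probability at least $1-1/L$, the particles after the last resampling share a class and have total mass at least $e^{-X}$. Here $X\ge0$, and its expectation on that event is $O(D\log\ell)$.

*Joining segments.* Cut time into segments of length $\lfloor L^3\rfloor$, separated by single *reset* steps. The last segment may be shorter. Use Lemma 3 on each segment.

At a reset, draw $z_t\sim\pi_t$ and an independent mark with $\mathbb P(j\ge i)=(1-1/L)^i$, truncated at $J_0=\lceil3L^2\rceil$. Set $h_t=N^{-3(J_0-j)}$. Truncation matters with probability at most $N^{-2}$. Without it, the marks are memoryless. So a particle that is at least as heavy as all others is $N^3$ times heavier than each with conditional probability at least $1-1/L$. Summing over particles, a reset leaves identical particles with probability $1-O(1/L)$, from any starting population.

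Follow $\Phi=\log(N\cdot\text{smallest mass})$, which starts at $0$. By Proposition 1(c), a segment of length $D$ lowers it by at most $6LD$, and a reset by $O(L^3)$. With probability $1-O(1/L)$, a segment starts from identical particles and the event of Lemma 3 holds. It then lowers $\Phi$ by at most $X+L/10$. A full segment with its reset therefore costs $O(D\log\ell)$ in expectation.

For the last segment, the final log total mass is at least $\Phi-X$ in the same good case and at least $\Phi-6LD$ otherwise, with $\Phi$ taken at its start. The total gap is $O(T\log\ell)$, and Lemma 2 completes the proof. ∎

### The scheme of Lemma 3.

Number the steps $1,\dots,D$. Put $n=\lceil\ell\rceil$ and $Q=\lceil3\ell^6\rceil$.

*Ranks.* Attach to each path an independent uniform $\xi\in[0,1]$, which is never simulated, and extend $\pi$ accordingly. The *rank* of a path is $(\kappa_1,\dots,\kappa_D,\xi)$, ordered lexicographically. An *interval* is an order-convex set of ranks. Ranks have no atoms, so intervals can be cut into subintervals of prescribed probabilities.

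A *cell of depth $b$*, for $0\le b\le D$, fixes the first $b$ coordinates and restricts the next to an interval. By induction on the number of coordinates, every interval is a union of at most $2D+1$ cells.

*Families.* Every particle $u$ carries a *target*, a set $S$ of paths with $\pi(S\mid u)>0$. Targets shrink along lineages. To *coast* is to draw $z_t$ from $\pi(\cdot\mid u,S)$ with share $1$. This preserves $\operatorname{mass}(u)\pi(S\mid u)$.

A *family* has a founding particle at some time $s$, a target $S$, an interval $I$ containing the ranks in $S$, and a drawing time $t>s$. Its members are the founder's descendants before step $t$, and they coast until that step. If $t>s+1$, the classes through time $t$ will be constant on $S$. Write $\mu=\pi(\cdot\mid\text{founder},S)$. The initial family has $s=0$, $t=1$ and unrestricted $S$ and $I$. If the initial particles differ, each acts as its own founder.

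*Draws.* Each lineage proceeds in *rounds* until time $D$. A round consists of $n$ *ordinary* draws, with $\eta=\ell^{-3}$, followed by three *closing* draws, with $\eta=L^{-15}$. Set
$$J=\lfloor7L/(4\eta)\rfloor,\qquad\theta_j=N^{-2}e^{\eta j}\quad(1\le j\le J).$$

A family's *plan* consists of *blocks* $B_1,\dots,B_J\subset S$, lying in intervals $I_1>\dots>I_J$ inside $I$, and at most $n$ *ballast* sets in $S$ lying below $I_J$. All these sets will have $\mu$-probability $e^{-O(\ell^2)}$ or more. At the drawing time, a member $u$ proposes $z_t$ together with one of these sets $B$ with density
$$\theta\,e^{-f_{t-1}(u)}\,\pi_t(z_t\mid u)\,\frac{\pi(B\mid u,z_t)}{\mu(B)}. \tag{4}$$
Here $\theta=\theta_j$ for $B_j$ and $\theta=N^{-1/4}$ for ballast. The total probability is at most $1/2$.

A child that chooses $B_j$ has *label* $j$, and founds a family with target $B_j$ and interval $I_j$. A ballast child coasts forever with its set as target. With the remaining probability the child is *rejected*, with share $N^{-4}$. It is drawn from $\pi(\cdot\mid u,B_J)$ if $t=s+1$ and from $\pi(\cdot\mid u,S)$ otherwise. It then coasts forever with that target.

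*Closing plans.* These serve to eliminate competing lineages. Cut $I$ into $J(D+1)\lceil L\rceil^2$ intervals of equal $\mu$-probability. In each, keep the likeliest of its at most $2D+1$ cells, of depth $b$ say. Then keep the likeliest values of $\lfloor f_r\rfloor$ for those $r\in\{b-1,b\}$ with $r\ge t$.

By pigeonhole, $J$ of the resulting subsets of $S$ have the same $b$ and the same values. These are the blocks, and their cells are the $I_j$. Each block has $\mu$-probability at least $L^{-O(1)}$ and share $1/(4J)$. There is no ballast. The next drawing time is $\max(b,t+1)$.

*Ordinary plans.* These serve to make the largest height in the population predictable. The next drawing time is $t+1$. Let $\mathcal T$ be the set of times, up to $D$, of the round's ordinary draws. Define
$$Y_r=(\kappa_1,\dots,\kappa_r,\lfloor f_r\rfloor),$$
ordered lexicographically and embedded increasingly in $\mathbb R$. A family inherits a list of *covered* times from its ancestors in the round. The list starts empty.

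Begin with $(S',I')=(S,I)$ and repeat the following.

1. Cut $I'$ into $Q$ intervals that are equally likely under $\mu(\cdot\mid S')$. Let $C_1,\dots,C_Q$ be the corresponding parts of $S'$, highest first.
2. For each uncovered $r\in\mathcal T$ with $r\ge t$, let $\mathrm{lo}_{r,i}$ and $\mathrm{hi}_{r,i}$ be the $1/(4n)$ and $1-1/(4n)$ quantiles of $Y_r$ on $C_i$. Stop if $\mathrm{hi}_{r,i'}<\mathrm{lo}_{r,i}$ for all such $r$ and all $i'>i$.
3. Otherwise take a violating triple $(r,i,i')$. Put $G^\circ=C_{i'}\cap\{Y_r\ge\mathrm{hi}_{r,i'}\}$. Replace $S'$ by $C_i\cap\{Y_r\le\mathrm{lo}_{r,i}\}$ and $I'$ by the interval of $C_i$. Declare $r$ covered.
4. Group the paths in $G^\circ$ by $(\lfloor f_{r'}\rfloor)_{r'\in\mathcal T}$ and by the length of the longest class prefix they share with a rank in $I'$. The likeliest group is a ballast set $G$. Call it *active* at times up to that length.

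Because $G$ lies below $I'$, the variable $Y_{r'}$ is constant on $G$ at active times $r'\in\mathcal T$. At other times, class histories in $G$ are strictly below those in $I'$. Also $Y_r$ on $G$ is at least $Y_r$ on $S'$, which forces $G$ to be active at $r$. Each covering multiplies $\mu(S')$ by at least $1/(4nQ)$, and
$$\mu(G)\ge(4nQ)^{-n}L^{-n}/(D+1).$$
Each ballast set has share $1/(4n)$.

On stopping, trim each $C_i$ by requiring $\mathrm{lo}_{r,i}\le Y_r\le\mathrm{hi}_{r,i}$ for all the uncovered $r\ge t$. At least half of $C_i$ remains.

Next the family makes a *forecast* $\hat f$. At the first draw of a round, $\hat f=\lfloor f_{t-1}\rfloor$, which is the same for all members by the closing plan. At later draws, consider $Y_{t-1}$ on the founder and on each ballast set, active at $t-1$, that its ancestors made in this round. Let $\hat f$ be the last coordinate of the largest of these values.

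The *window* is the set of labels with $|\log\theta_j+L-\hat f|\le\ell^3$. It has at most $Q-2$ elements. Its labels receive the trimmed sets $C_2,C_3,\dots$ in order, each with share $1/(4Q)$. The labels before it divide the trimmed $C_1$ equally by rank, and those after it divide the trimmed $C_Q$. These have share $1/(4J)$ each.

All choices are quantiles or first choices from finite lists. They depend measurably on the particle's own history, so this defines a finite scheme.

### Proof of Lemma 3.

For (i), follow $h_1\cdots h_t\,\pi(S\mid z_{1:t})$ along a lineage, where $S$ is the current target. Coasting preserves it. By (4), choosing a set $B$ of share $\rho$ multiplies it by at least $\rho\mu(B)\ge1/N$. Rejection multiplies it by at least $N^{-4}\mu(B_J)\ge N^{-5}$.

For (ii), we first analyze a single draw.

**Lemma 4.** Let $N^{3/4}\le m\le N$. Suppose independent particles each choose a label with total probability at most $1/2$, and the expected number choosing $j$ lies in $[\theta_jm/2,\,2\theta_jm]$. Let $j^*$ be the smallest chosen label and $K$ the number choosing it. Then
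$$\max_j\mathbb P(j^*=j),\qquad\mathbb E\,K(K-1),\qquad\mathbb P(\theta_{j^*}m<\eta^2)$$
are all $O(\eta)$. Except with probability $e^{-\ell^2/6}$, some label is chosen and $\theta_{j^*}m\le\ell^2$.

*Proof.* Put $v_j=\theta_jm/\eta$. The expected number choosing a label below $j$ is at least $v_j/4-1$. Removing two particles lowers it by at most $1$. Hence
$$\mathbb P(j^*=j)\le2\eta v_je^{2-v_j/4},\qquad \mathbb E\,K(K-1)\le\sum_j4\eta^2v_j^2e^{2-v_j/4}.$$
Both are $O(\eta)$, since $v_j$ is geometric with ratio $e^\eta$. The labels with $\theta_jm<\eta^2$ have total expected count $O(\eta)$. Finally, some label has $\theta_jm\in[\ell^2/e,\ell^2]$, and it is missed with probability at most $e^{-\ell^2/6}$. ∎

*Leading families.* The initial family *leads*. When a leading family draws, its children with the smallest label are its *winners*. After an ordinary draw, every winner founds a leading family. After a closing draw, only the winner with the highest cell does, and it is called the *champion*. All leading families draw at the same times. A family stops leading when it falls below the *top class*, the highest class of an unrejected particle.

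For a group of particles, put $U(B)=\sum_u\operatorname{mass}(u)\pi(B\mid u)$. We *track* $U(S)$ for each leading family, and $U(B)$ for every set in its plan. For ballast $G$ made by a leading family, we also track $U(G)$ over the particles carrying it, while $G$ is active and in the top class.

Let $M_t$ be the total mass after the proposal at step $t$, and let $\bar\kappa$ be the top class. Define
$$N\omega_t=\sum_u\operatorname{mass}(u)\,e^{y_t(u)-10L\bar\kappa}, \tag{5}$$
where the sum is taken before resampling. A resampled particle in the top class has mass $\omega_te^{-f_t}$. Set $\omega_0=e^{f_0}/N$.

Consider a leading family about to draw at time $t$. Put $U=U(S)$ and $m=U/\omega_{t-1}\le N$. By (4), the expected number of members choosing $B$ is $\theta m\,U(B)/(U\mu(B))$. Each such child has
$$\operatorname{mass}\times\pi(B\mid\text{child})=\frac{\rho\,\mu(B)}{\theta m}\,U. \tag{6}$$

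*Failures.* Stop the analysis at the first of the following events.

1. A tracked quantity changes by a relative amount above $N^{-1/8}$ in a coasting or resampling step, or a leading family produces fewer than half the expected children for a ballast set.
2. The rejected children have more than $N^{-3}$ times the preceding total mass, or resampling selects a particle that is rejected or below the top class.
3. A leading family has no winner with $\theta_{j^*}m\le\ell^2$.
4. There are more than $L^5$ leading families.
5. Two winners of a closing draw have intersecting cells.
6. For some champion with target $S$, the sum $U(S)$ over all its descendants exceeds $L^5$ times its initial value.

We show by induction that the following hold until then.

**(A)** After resampling, all particles share their class history. Each belongs to a leading family or has its target entirely below the interval of a leading family.

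**(B)** Every tracked quantity is at least $e^{-O(\ell^2)}M_t$, and hence at least $N^{3/4}\omega_t$.

For (A), the order relation survives a draw. Indeed, targets and intervals shrink, and larger labels and ballast lie below a winner's interval. A particle below a leading family shares its previous classes, so its new class is no higher than that family's. Rejected children of a leading family are no higher in class than its winners: either their class is fixed on $S$, or they are drawn from $B_J$ and $j^*<J$. Thus no particle exceeds the top class, and the top class contains a leading family. Only unrejected particles in the top class survive. All leading families in that class survive, because their quantities are tracked.

For (B), consider a champion created at time $t$ with a cell of depth $b$. Every unrejected particle not descended from it has its target below that cell. Consequently:

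**(C)** An unrejected top-class particle at time $r\ge t$ that does not descend from the champion has $r\le b$.

The champion's target consists of its cell and conditions on heights at times up to $\max(t,b)$. Membership is therefore decided by time $t^*=\max(t,b+1)$. After $t^*$, all particles descend from the champion and lie in its target with conditional probability $1$. So the total mass equals the sum in failure 6, and is at most $L^5$ times the champion's initial value.

The time $t^*$ is no later than the second draw after $t$. Hence every leading family is founded within $n+3$ draws of a champion to which this bound already applies. Here we count the initial family as a champion with $t^*=0$, including in failure 6. By (6), each of these draws costs a factor $e^{O(\ell)}$, apart from at most $2n$ coverings in total. The factors $1\pm N^{-1/8}$ have product $1+o(1)$. The sets in a plan have $\mu$-probability at least $e^{-O(\ell^2)}$, and ballast starts with at least $\rho\mu(G)U/4$. This proves the first part of (B). The second follows from $N\omega_t\le N^{1/10}M_t$.

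In particular, $U(B)=(1+o(1))U\mu(B)$ at every leading draw, so Lemma 4 applies.

*Probability of failure.* We bound the six events in turn.

1. A tracked quantity is a sum of independent terms bounded by the relevant $\omega_t$, and its mean is its previous value. By (B) and Chebyshev's inequality, each deviation has probability $O(N^{-1/2})$. The same holds for ballast counts. There are $L^{O(1)}$ such tests.
2. The bound on rejected mass fails with probability at most $1/N$ per step, by Markov's inequality. When it holds, (B) shows that rejected and lower-class particles have normalized weight at most $N^{-2}$ in total. So this failure has probability $O(D/N)$.
3. By Lemma 4, the probability is at most $L^{O(1)}e^{-\ell^2/6}$.
4. Each ordinary draw multiplies the expected number of leading families by at most $1+O(\ell^{-3})$, and a round starts with one. The maximal inequality gives $O(L^{-5})$ per round.
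5. If two intervals intersect, one contains an initial segment of the other. Within one plan, at most one cell can contain an initial segment of a given interval. Different families draw independently, so by Lemma 4 a pair of them has intersecting winning cells with probability $O(L^{-15})$. Ties within a family obey the same bound. This gives $O(L^{-5})$ per closing draw.
6. Proposition 1(a) and the maximal inequality give $L^{-5}$ per champion.

Since $D\le L^3$, the total is $O(L^{-2})\le1/L$.

*Accuracy of the forecast.* Call an ordinary draw *clean* if it has exactly one winner and that winner's label is in the window. Consider an ordinary draw at time $r+1$, and suppose the earlier ones in its round were clean. There is then one leading family. We claim that every unrejected top-class particle at time $r$ has $\lfloor f_r\rfloor\le\hat f$. There are three cases.

- *It belongs to the leading family, or to ballast made by that family's ancestors in this round.* The claim follows from the definition of $\hat f$, since inactive ballast is below the top class.
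- *It descends from a losing label in an earlier ordinary draw of this round.* If $r$ was covered at or before that draw, its $Y_r$ is at most that of the covering ballast. Otherwise it lies in a trimmed $C_{i'}$ and the winner lies in a trimmed $C_i$ with $i'>i$. Its $Y_r$ is then smaller than the leading family's.
- *It does not descend from the last champion of the previous round.* Let $t_k,b_k$, for $k=1,2,3$, be the times and depths of that round's closing draws. Let $k$ index the first champion it does not descend from. By (C), $r\le b_k$. We also have $b_1\le t_2<t_3$, $b_2\le t_3$ and $r\ge\max(t_3,b_3-1)$. Hence $k\in\{2,3\}$ and $r\in\{b_k-1,b_k\}$. It descends from a block in the same closing plan as champion $k$, so it has the leading family's value of $\lfloor f_r\rfloor$.

The value $\hat f$ is attained in the top class by the leading family or by tracked ballast. By (5) and (B), $N\omega_r=e^{\hat f+O(\ell^2)}M_r$ and $U=e^{O(\ell^2)}M_r$. Therefore
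$$\log m=L-\hat f+O(\ell^2).$$
The window thus contains every label with $\eta^2\le\theta_jm\le\ell^2$. By Lemma 4, the draw is clean with conditional probability $1-O(\ell^{-3})$.

*The cost.* If no failure occurs, follow the ancestors of a final leading family. By (6), an ordinary draw that makes $k$ coverings and uses a window label lowers $\log U$ by $O((1+k)\log\ell)$. Any other draw costs at most an additional $O(\ell)$.

Each time is covered at most once, so the basic costs sum to $O(D\log\ell)$. There are at most $3D/n$ closing draws, which add $O(D)$. An ordinary draw is the first unclean one of its round with probability $O(\ell^{-3})$, and the round then costs an additional $O(n\ell)$. This adds $O(D)$ in expectation.

The final total mass is at least $U$, and by (A) the final particles share a class. This proves (ii). ∎
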